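# A Short Proof of the Error Estimates for the Lavrentiev Regularization of Optimal Control Problems with Pointwise Control and State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear-quadratic elliptic control problem with control bounds, a pointwise state constraint and a Slater point, Cherednichenko and Rösch estimated the error caused by Lavrentiev regularization and by noisy data. We give a short proof of their theorem under the same assumptions. A single control is shown to be feasible for both the original and the perturbed problem, and it is used as the test function in both optimality conditions. No adjoint states, multipliers or a priori bounds for gradients are needed. The constants are explicit and independent of the regularization parameter and of the noise in the desired state.

**Keywords.** Optimal control, state constraints, Lavrentiev regularization, Slater condition, metric projection, stability

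**Mathematics Subject Classification (2020).** Primary 49K40, secondary 49M20, 49N10

## 1. Introduction

The subject of this note is the state constrained problem

$$
(\mathrm P)\quad\begin{cases}
\min J(y,u):=\frac12\|y-y_d\|^2+\frac\nu2\|u\|^2\\
\text{subject to}\quad Ay=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\
\phantom{\text{subject to}}\quad 0\le u\le b\ \text{ a.e. in }\Omega,\qquad y_c\le y\ \text{ a.e. in }\Omega'.
\end{cases}
$$

Here $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain, $\Omega'$ is a measurable subset at positive distance from $\partial\Omega$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. The data are $\nu,b>0$, $y_d\in L^2(\Omega)$ and $y_c\in L^\infty(\Omega')$. The operator $Ay=-\sum_{i,j}D_i(a_{ij}D_jy)+a_0y$ is uniformly elliptic, with $a_{ij}=a_{ji}\in C^{0,1}(\bar\Omega)$ and $0\le a_0\in L^\infty(\Omega)$.

Multipliers of pointwise state constraints are in general only measures, see Casas [4]. For this reason Meyer, Rösch and Tröltzsch [9] proposed a Lavrentiev type regularization, which turns the state constraint into a mixed one. With a parameter $\varepsilon\ge0$ and noisy data satisfying

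$$
\|y_d-y_d^\sigma\|\le\sigma_d,\qquad \|y_c-y_c^\sigma\|_{L^\infty(\Omega')}\le\sigma_c,
$$

the regularized problem reads

$$
(\mathrm P_\varepsilon^\sigma)\quad\begin{cases}
\min \frac12\|y-y_d^\sigma\|^2+\frac\nu2\|u\|^2\\
\text{subject to}\quad Ay=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\
\phantom{\text{subject to}}\quad 0\le u\le b\ \text{ a.e. in }\Omega,\qquad y_c^\sigma-\varepsilon u\le y\ \text{ a.e. in }\Omega'.
\end{cases}
$$

Under the Slater condition (B) of Section 2, Cherednichenko and Rösch [6, Theorem 4.5] showed that the two solutions satisfy

$$
\nu\|\bar u-\bar u_\varepsilon^\sigma\|^2+\tfrac12\|\bar y-\bar y_\varepsilon^\sigma\|^2\le C_1\varepsilon+C_2\sigma_c+\tfrac12\sigma_d^2, \tag{1}
$$

with $C_1,C_2$ independent of $\varepsilon$ and $\sigma_d$. For exact data the factor $\frac12$ on the left can be dropped [6, Theorem 3.3]. We prove both statements, with no smallness condition on $\varepsilon$ or $\sigma_d$.

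The proof of (1) in [6] follows a technique of Alt [1]. Each solution is moved towards the Slater point until it is feasible for the other problem, which takes two constructions with different weights. The resulting remainders are estimated by the gradients of the objectives at the two solutions. These are expressed through adjoint states and bounded in a further step. Lorenz and Rösch [8, Section 5] describe the same scheme for the regularization error, and related estimates are given in [5, 7]. For exact data, a comparison of objective values is indicated in [6, Corollary 5.3]. One could also apply continuity estimates for projections onto varying convex sets, see Moreau [10] and Penot [11]. These require a bound on the distance between the feasible sets, which is what the two constructions supply.

We instead move the *midpoint* of the two solutions towards the Slater point. One check shows that the result is feasible for both problems. When the two optimality conditions are added, only one remainder is left, and the inequality $4\langle p,q\rangle\le|p+q|^2$ removes the unknown solutions from it.

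The ingredients are classical. Restoring feasibility by a convex combination with a Slater point is used in [6] and goes back at least to Robinson [12]. The midpoint of two solutions is a familiar test function in uniqueness proofs for parabolic variational inequalities, cf. Brezis [3]. For $\delta=0$, Lemma 3.2 below is the usual argument for the firm nonexpansiveness of projections [2, Proposition 4.16]. The contribution of this note is their combination in Lemmas 3.1 and 3.2, for which we know of no earlier source.

Section 2 writes both problems as projections. Section 3 constructs the test function and treats exact data, and Section 4 completes the proof of (1). Section 5 is a supplement on the regularization with the opposite sign.

## 2. Optimality conditions

By the Lax–Milgram theorem, the weak solution $y=Su\in H_0^1(\Omega)$ of the state equation defines a bounded linear operator $S$ on $L^2(\Omega)$. Our estimates use no other property of the equation.

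On the box $U:=\{u\in L^2(\Omega)\mid 0\le u\le b\text{ a.e.}\}$ we define two affine maps with values in $L^2(\Omega')$,

$$
g(u):=Su-y_c,\qquad g_\varepsilon^\sigma(u):=Su+\varepsilon u-y_c^\sigma .
$$

Inequalities involving them are understood a.e. in $\Omega'$. A control $u\in U$ is feasible for (P) if $g(u)\ge0$, and for $(\mathrm P_\varepsilon^\sigma)$ if $g_\varepsilon^\sigma(u)\ge0$. The following condition is the one imposed in [6]. For exact data it is called (A) there.

**Assumption (B).** Some $\tilde u\in U$ has a state $\tilde y=S\tilde u$ with $\tilde y\ge y_c^\sigma+\tilde\tau$ a.e. in $\Omega'$, where $\tau:=\tilde\tau-\sigma_c>0$.

Put $\eta:=\varepsilon b+\sigma_c$. Under (B), the definitions give

$$
g(\tilde u)\ge\tau,\qquad g_\varepsilon^\sigma(\tilde u)\ge\tau,\qquad -\eta\le g(u)-g_\varepsilon^\sigma(u)\le\eta\quad\text{for all }u\in U. \tag{2}
$$

**Notation.** We equip $H:=L^2(\Omega)\times L^2(\Omega)$ with the Hilbert norm $|(y,u)|^2:=\|y\|^2+\nu\|u\|^2$ and the associated inner product $\langle\cdot,\cdot\rangle$. We set

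$$
z:=(y_d,0),\qquad z':=(y_d^\sigma,0),\qquad c:=\tfrac12(z+z'),\qquad s:=(\tilde y,\tilde u).
$$

**Lemma 2.1.** *Under* (B), *the problems* (P) *and* $(\mathrm P_\varepsilon^\sigma)$ *have unique solutions $v=(\bar y,\bar u)$ and $v'=(\bar y_\varepsilon^\sigma,\bar u_\varepsilon^\sigma)$. If $u$ is feasible for both problems, then $w=(Su,u)$ satisfies*

$$
\langle v-z,w-v\rangle\ge0,\qquad \langle v'-z',w-v'\rangle\ge0. \tag{3}
$$

*Proof.* The objectives are $\frac12|\cdot-z|^2$ and $\frac12|\cdot-z'|^2$. The feasible pairs $(Su,u)$ of each problem form a closed convex subset of $H$, which contains $s$ by (2). By the projection theorem [2, Theorem 3.16], a nonempty closed convex set has a unique point $v$ nearest to $z$, and $\langle v-z,w-v\rangle\ge0$ for all $w$ in the set. We apply this to each problem. □

## 3. Regularization error

The two lemmas of this section allow noisy data, so that they also serve in Section 4. Our test function is

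$$
u_\delta:=(1-\delta)\,\frac{\bar u+\bar u_\varepsilon^\sigma}{2}+\delta\tilde u\in U,\qquad 0\le\delta\le1.
$$

**Lemma 3.1.** *Under* (B), *the control $u_\delta$ with $\delta=\frac{\eta}{2\tau+\eta}$ is feasible for both* (P) *and* $(\mathrm P_\varepsilon^\sigma)$.

*Proof.* Let $h$ be either $g$ or $g_\varepsilon^\sigma$. One of the functions $h(\bar u)$, $h(\bar u_\varepsilon^\sigma)$ is nonnegative, and by (2) the other is at least $-\eta$. Since $h$ is affine and $h(\tilde u)\ge\tau$,

$$
h(u_\delta)\ge-(1-\delta)\frac\eta2+\delta\tau=0.\qquad\square
$$

**Lemma 3.2.** *Let* (B) *hold, and let $\delta\in[0,1]$ be such that $u_\delta$ is feasible for both problems. Then*

$$
|v-v'|^2\le\langle z-z',v-v'\rangle+\delta\,|s-c|^2. \tag{4}
$$

*Proof.* With $m:=\frac12(v+v')$ and $w:=(Su_\delta,u_\delta)=m+\delta(s-m)$ we have

$$
w-v=\delta(s-m)-\tfrac12(v-v'),\qquad w-v'=\delta(s-m)+\tfrac12(v-v').
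$$

Adding the two inequalities (3) and multiplying by $2$ gives

$$
|v-v'|^2-\langle z-z',v-v'\rangle\le4\delta\,\langle m-c,\,s-m\rangle .
$$

Since $4\langle p,q\rangle\le|p+q|^2$, the right-hand side is at most $\delta|s-c|^2$. □

This already yields [6, Theorem 3.3]. For exact data we omit the superscript $\sigma$.

**Theorem 3.3.** *Let $\sigma_c=\sigma_d=0$ and let* (B) *hold. Then, for every $\varepsilon\ge0$,*

$$
\nu\|\bar u-\bar u_\varepsilon\|^2+\|\bar y-\bar y_\varepsilon\|^2\le\frac{b\,J(\tilde y,\tilde u)}{\tau}\,\varepsilon .
$$

*Proof.* Here $z=z'=c$, so (4) reads $|v-v'|^2\le2\delta J(\tilde y,\tilde u)$. The weight in Lemma 3.1 satisfies $\delta\le\frac{\varepsilon b}{2\tau}$. □

## 4. Stability under perturbations of the data

To obtain (1), it remains to complete a square in (4). The constants involve the number

$$
R:=\|y_d\|+b\sqrt{(\nu+\|S\|^2)\operatorname{meas}\Omega},
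$$

where $\|S\|$ is the operator norm on $L^2(\Omega)$. It depends only on the unperturbed problem, and $|(Su,u)-z|\le R$ for all $u\in U$ by the triangle inequality.

**Theorem 4.1.** *Let* (B) *hold. Then, for all $\varepsilon\ge0$ and $\sigma_d\ge0$,*

$$
\nu\|\bar u-\bar u_\varepsilon^\sigma\|^2+\frac12\|\bar y-\bar y_\varepsilon^\sigma\|^2\le\frac{4R^2}{\tau}\,(b\varepsilon+\sigma_c)+\frac12\sigma_d^2 .
$$

*Thus* (1) *holds with $C_1=4bR^2/\tau$ and $C_2=4R^2/\tau$.*

*Proof.* Put $t:=\|\bar y-\bar y_\varepsilon^\sigma\|$. Since $t\le|v-v'|\le2R$, we have

$$
|s-c|\le R+\tfrac12\sigma_d\le2R+\tfrac12(\sigma_d-t),
\qquad\text{hence}\qquad
|s-c|^2\le8R^2+\tfrac12(\sigma_d-t)^2 .
$$

The control component of $z-z'$ vanishes, so $\langle z-z',v-v'\rangle\le\sigma_dt$. As $\delta\le1$, inequality (4) gives

$$
\nu\|\bar u-\bar u_\varepsilon^\sigma\|^2+t^2\le\sigma_dt+\tfrac12(\sigma_d-t)^2+8\delta R^2=\tfrac12t^2+\tfrac12\sigma_d^2+8\delta R^2. \tag{5}
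$$

Subtract $\frac12t^2$ and use that the weight in Lemma 3.1 satisfies $\delta\le\frac{\eta}{2\tau}$. □

**Remark 4.2.** As in [6, Remark 4.6], the noise level $\sigma_c$ affects $C_1$ and $C_2$ only through $\tau$. They do not depend on $\varepsilon$, $\sigma_d$ or $y_d^\sigma$, and they involve neither optimal solution. No counterpart of the a priori estimate [6, Corollary 4.7] is therefore needed.

## 5. Feasible regularized solutions

In [6, Section 5], the mixed constraint of $(\mathrm P_\varepsilon^\sigma)$ is also replaced by

$$
g^-(u):=Su-\varepsilon u-\sigma_c-y_c^\sigma\ge0 .
$$

Our proof covers this variant after a change of the weight $\delta$. In this section, $v'=(\bar y_\varepsilon^\sigma,\bar u_\varepsilon^\sigma)$ denotes the solution of the modified problem.

**Theorem 5.1.** *Let* (B) *hold and let $\varepsilon\|\tilde u\|_{L^\infty(\Omega)}\le\tau$. Then the modified problem has a unique solution, this solution is feasible for* (P), *and*

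$$
\nu\|\bar u-\bar u_\varepsilon^\sigma\|^2+\frac12\|\bar y-\bar y_\varepsilon^\sigma\|^2\le\frac{8R^2}{\tau}\,(b\varepsilon+2\sigma_c)+\frac12\sigma_d^2 .
$$

*If $\sigma_c=\sigma_d=0$, then also $\nu\|\bar u-\bar u_\varepsilon\|^2+\|\bar y-\bar y_\varepsilon\|^2\le2bJ(\tilde y,\tilde u)\,\varepsilon/\tau$.*

*Proof.* Put $\eta':=\varepsilon b+2\sigma_c$. Then $g-\eta'\le g^-\le g$ on $U$, so every feasible control of the modified problem is feasible for (P). Moreover,

$$
g^-(\tilde u)\ge\tau-\varepsilon\|\tilde u\|_{L^\infty(\Omega)}\ge\max\{0,\tau-\eta'\}.
$$

Hence $\tilde u$ is feasible, and Lemma 2.1 carries over.

Choose $\delta:=\min\{1,\eta'/\tau\}$. If $\delta=1$, then $u_\delta=\tilde u$. Otherwise $\delta\tau=\eta'$ and

$$
g^-(u_\delta)\ge-(1-\delta)\frac{\eta'}2+\delta(\tau-\eta')=(1-\delta)\frac{\eta'}2\ge0 .
$$

In either case $u_\delta$ is feasible for both problems. The derivations of (4) and (5) use the mixed constraint only through this fact, so both inequalities remain valid. With $\delta\le\eta'/\tau$, the first estimate follows from (5) and the second from (4). □

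**Remark 5.2.** The second estimate is [6, Theorem 5.4]. The first corresponds to [6, Theorem 5.5], which is printed without the factor $\frac12$ on the left. That factor cannot be omitted in general.

To see this, take $\Omega=(0,1)^2$, $A=-\Delta$ and $\varphi=2\sin\pi x_1\sin\pi x_2$, so that $\|\varphi\|=1$ and $S\varphi=\mu\varphi$ with $\mu=1/(2\pi^2)$. Let $\nu<\mu^2$, $y_c=y_c^\sigma=-1$, $\sigma_c=0$, $y_d=0$ and $y_d^\sigma=\sigma_d\varphi$. Then (B) holds with $\tilde u=b\varphi/2$ and $\tau=1$, and $\bar u=0$. For small $\sigma_d>0$ and all $\varepsilon\le1/b$, the unconstrained minimizer $\sigma_d\mu\varphi/(\mu^2+\nu)$ of the perturbed objective is feasible, hence optimal. Consequently

$$
|v-v'|^2=\frac{\mu^2}{\mu^2+\nu}\,\sigma_d^2>\frac12\sigma_d^2 ,
$$

and the gap does not shrink as $\varepsilon\to0$.
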